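# Normal tail probabilities from heavy-tailed data: the limit on dimension for ranking two-sample shifts

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider ranking $p$ features by the shift between two groups, each of size $n$. Each feature has its own unknown error distribution, which is the same in both groups and is assumed only to have finite variance. We construct a bounded, monotone data transformation that requires no knowledge of the variances, the dimension or the confidence level. The resulting shift estimator has tail probabilities at most $1+o(1)$ times those of the mean difference for normal data, uniformly over all such error distributions, from one standard error out to $o(n^{1/3})$ standard errors. No estimator has a longer range. More precisely, at $x$ standard errors the minimax tail probability exceeds the normal one by the factor $\exp\{(1+o(1))\,x^6/(768n^2)+o(1)\}$, for $x\ge1$ up to $n^{1/2}$ divided by a power of $\log n$. Hence the condition for consistent ranking is exactly the normal one when $\log p=O(n^{2/3})$, and is strictly stronger when $n^{2/3}\ll\log p\ll n$. When $\log p$ is proportional to $n$ and a variance bound is known, we identify the critical constant of proportionality.

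**Keywords:** Feature ranking; heavy tail; Hellinger affinity; minimax risk; moderate deviation; two-sample shift model.

**Short title.** Ranking two-sample shifts.

## 1 Introduction

When very many features are ranked, the outcome is decided by the few whose scores are most in error. The number of features that can be handled is therefore about the reciprocal of a tail probability, and is very sensitive to heavy-tailed noise. Delaigle and Hall (2012) showed that bounded, monotone transformations raise this number from polynomial to exponential in sample size. For two-sample problems they proposed a model in which each feature has the same error distribution in both groups, and argued that features should be ranked by the shifts themselves rather than by Studentised scores.

Their results involve unspecified constants in the exponent and concern the means of the transformed data. This leaves a basic question open. Can a transformation remove the effect of heavy tails entirely, so that we can rank as many features as if the data were normal?

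We answer this question in their two-sample model, for groups of equal size $n$ and errors with finite variance. The effect can be removed entirely while $\log p=O(n^{2/3})$. Beyond that point it cannot, and while $\log p$ remains below $n$ by a power of $\log n$, the feasible dimension is reduced by the factor $\exp\{-(1+o(1))(\log p)^3/(96n^2)\}$. A single transformation method attains these limits. The result rests on a moderate deviation bound whose relative error is uniform over all error distributions with finite variance.

Three lines of earlier work are close to ours.

The first concerns Studentised statistics. Under higher moment conditions their tails are approximately normal out to $o(n^{1/6})$ standard errors (Jing, Shao and Wang, 2003). This permits simultaneous tests when $\log p=o(n^{1/3})$, or $o(n^{1/2})$ with the bootstrap (Fan, Hall and Yao, 2007). Such results calibrate tests, but do not prevent an outlier from reversing the sign of an estimated effect.

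The second concerns robust estimation of a mean. Under a finite variance, Catoni (2012) and Lee and Valiant (2022) obtain tail bounds of the form $\exp\{-(1-o(1))x^2/2\}$ at $x$ standard errors. These determine $\log p$ to first order, but not the order of $p$. Their estimators depend on the confidence level, and Devroye *et al.* (2016) show that such dependence is unavoidable for a mean with unknown variance. We find that it is avoidable for a shift. We also show that, without the shift structure, no method can have normal tails beyond $x=o(n^{1/4})$.

The third concerns efficient estimation of location. Chernoff and Savage (1958) proved that normal scores are never less efficient than means, and fully adaptive methods go back to Stein (1956), Beran (1974) and Stone (1975). Those results fix the distribution and the confidence level. Finite-sample results include those of Fan, Lou and Yu (2022) for the Hodges–Lehmann estimator and Gupta, Lee and Price (2023) for symmetric distributions. Compton and Valiant (2025) and Wang and Gao (2026) attain distribution-specific rates under shape constraints, up to logarithmic and constant factors respectively. To our knowledge, none of this work controls the ratio of the tail probability to its normal counterpart uniformly under a variance condition alone.

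Section 2 describes the method, section 3 states its properties and the matching lower bounds, and section 4 contains the proofs.

## 2 Transformation method

### 2.1 Feature ranking based on shifts

We observe $X_{ij}$ and $Y_{ij}$, for $1\le i\le n$ and $1\le j\le p$, and assume that:

> $X_{ij}=\mu_j+\epsilon_{1ij}$ and $Y_{ij}=\mu_j+\delta_j+\epsilon_{2ij}$, where, for each $j$, the $2n$ errors are independent and identically distributed with variance $\sigma_j^2\in(0,\infty)$. (2.1)

The error distributions may depend on $j$ and $n$, and may be skewed or discrete. Dependence among features is unrestricted.

The raw difference $D_j=\bar Y_j-\bar X_j$ has standard error $\sigma_j(2/n)^{1/2}$. For $x\ge1$ put $\tau=x(2/n)^{1/2}$. We say that a ranking is *correct at level $x$* if

> feature $j$ is listed before feature $k$ whenever $\delta_j-\delta_k\ge\tau(\sigma_j+\sigma_k)$. (2.2)

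A method is *consistent* over a family of models if the probability of (2.2) tends to 1 uniformly over that family. Here $p$ and $x$ are functions of $n$.

Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail probability. For normal errors, ranking by $D_j$ violates (2.2) with probability at most $2p\bar\Phi(x)$. This is the performance we wish to recover.

### 2.2 Data transformation

Each feature is treated separately, so we drop the index $j$. We define a functional $d_1(P,Q)$ of two distributions, and take $\hat\delta$ to be its value at the empirical distributions of the $X$s and the $Y$s. We identify distributions with their distribution functions, and write $Q^d$ for $Q$ shifted to the right by $d$. Put
$$b=4\log n,\qquad \gamma=b^{-40}.$$

*Step 1: location and scale.* Fix a smooth, nondecreasing function $\chi$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Define the smoothed quantiles
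$$q_-=\int P^{-1}(w)\,d\chi(b^2w),\qquad q_+=\int P^{-1}(1-w)\,d\chi(b^2w),$$
and put $m=(q_-+q_+)/2$ and $s=q_+-q_-$. If $s=0$, let $d_1$ be the median of $Q$ minus that of $P$. Otherwise continue.

*Step 2: soft clipping.* The function
$$\psi(u)=\log\frac{1+e^{u+b}}{e^u+e^b}$$
is odd and increases strictly from $-b$ to $b$. For real $t$, write $u=(t-m)/s$ and $y(t)=\psi(u)$. Let $d_0$ be the solution in $d$ of
$$\int y(t-d)\,dQ(t)=\int y\,dP. \tag{2.3}$$

*Step 3: correction for shape.* Let $\nu$ and $v^2$ be the mean and variance of $y$ under $M_0=(P+Q^{-d_0})/2$, and put $z=(y-\nu)/v$. Let $H_k$ be the monic Hermite polynomials orthogonal with respect to $\phi$. For $3\le k\le6$ put $\kappa_k=\int H_k(z)\,dM_0$, and define
$$\theta_4=\gamma\tanh\{\kappa_4/(6\gamma)\},\qquad \theta_k=\gamma\tanh\kappa_k\quad(k=3,5,6).$$
The transformation is
$$\Psi=z-g(z),\qquad g(z)=\sum_{k=3}^6\theta_kH_{k-1}(z).$$

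*Step 4: estimation.* Let $d_1$ be the solution in $d$ of
$$\int\Psi(t-d)\,dQ(t)=\int\Psi\,dP. \tag{2.4}$$

For all $n$ above an absolute constant, $\Psi$ is bounded and strictly increasing (Lemma 1), so the solution exists and is unique. Features are ranked in decreasing order of $\hat\delta_j$. Each requires one sort and the solution of two monotone equations.

**Remark 1.** Clipping lowers both the slope and the variance of an estimating equation. The function $\psi$ departs from the identity gradually enough that the gain in variance pays for the loss in slope, whatever the distribution, apart from a term of order $n^{-2}$.

**Remark 2.** Excess kurtosis $\kappa_4$ raises the logarithm of the tail probability by about $n\tau^4\kappa_4/192$. Step 3 uses the same kurtosis to improve efficiency, which lowers that logarithm by about $n\tau^2\kappa_4^2/24$. The worst balance occurs at $\kappa_4=\tau^2/16$ and equals $x^6/(768n^2)$. The other three corrections serve to control the remaining moments. Improving efficiency by moment corrections is a familiar idea; see Newey (1988). Our choices of $b$ and $\gamma$ are made for convenience in asymptotic proofs, and we make no claim about small samples.

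## 3 Theoretical properties

### 3.1 Performance of the transformation method

**Theorem 3.1.** *There are an absolute constant $a_0$ and a sequence $\eta_n\to0$ with the following property. For all sufficiently large $n$, every model satisfying* (2.1)*, every $j$, both choices of sign, and all $x$ with $1\le x\le n^{1/2}(\log n)^{-a_0}$,*
$$\Pr\{\pm(\hat\delta_j-\delta_j)\ge\tau\sigma_j\}\le\bar\Phi(x)\exp\Big\{(1+\eta_n)\frac{x^6}{768\,n^2}+\eta_n\Big\}. \tag{3.1}$$
*Ranking by $\hat\delta_j$ therefore violates* (2.2) *with probability at most $2p$ times the right-hand side.*

Neither $\eta_n$ nor the required sample size depends on the error distribution, and the same estimator serves for all $x$. For $x=o(n^{1/3})$ the bound is $\{1+o(1)\}\bar\Phi(x)$.

### 3.2 Limits for arbitrary methods

The next result shows that the constant $1/768$ cannot be improved, even by a method that is given the error distribution.

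**Theorem 3.2.** *Let $1\le x=o(n^{1/2})$. There are error densities $f_n$ with unit variance, and numbers*
$$\pi_n=2\bar\Phi(x)\exp\Big[\{1+o(1)\}\frac{x^6}{768\,n^2}+o(1)\Big], \tag{3.2}$$
*such that the following hold when all errors are independent with known density $f_n$.*

*(a) Every estimator $\tilde\delta$ satisfies $\Pr\{\pm(\tilde\delta-\delta)\ge\tau\}\ge\pi_n/2$ for some $(\mu,\delta)$ and some choice of sign.*

*(b) For every ranking method, the supremum over $(\mu_j,\delta_j)_{j\le p}$ of the probability of violating* (2.2) *is at least $1-E\{(J+1)2^{-J}\}$, where $J$ is binomial with parameters $p$ and $\pi_n$.*

For $p\ge2$ the bound in (b) tends to zero only if $p\pi_n\to0$, and it tends to 1 if $p\pi_n\to\infty$. The two theorems together locate the dimension at which non-normality begins to matter.

**Corollary 3.1.** *Suppose $p\to\infty$.*

*(i) If $\log p=O(n^{2/3})$ then, for any sequence $x\ge1$, the following are equivalent:*

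- *$p\bar\Phi(x)\to0$;*
- *some method is consistent when the errors are independent and standard normal;*
- *ranking by $\hat\delta_j$ is consistent over all models satisfying* (2.1).

*(ii) If $n^{-2/3}\log p\to\infty$ and $\log p=o(n)$, there is a sequence $x$ at which ranking by $D_j$ is consistent for normal errors, but the worst-case failure probability of every method under* (2.1) *tends to 1.*

The densities $f_n$ are small, light-tailed perturbations of the normal. Thus, after transformation, the remaining obstacle is a slight excess of kurtosis rather than the presence of outliers. The fact that normal noise is not exactly least favourable at a positive signal level has a counterpart for binary-input channels; see Shamai and Verdú (1992).

### 3.3 Failure without transformation or without a common error distribution

Both the transformation and the shift structure are needed.

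**Theorem 3.3.** *Let $1\le x=o(n^{1/2})$.*

*(a) If $p/x^2\to\infty$, there are models satisfying* (2.1)*, with all $\sigma_j=1$, under which ranking by $D_j$ and ranking by Student's $t$ statistic both violate* (2.2) *with probability tending to 1.*

*(b) Suppose the errors have zero mean and unit variance, but may have different, unknown distributions in the two groups. Then, in the worst case over those distributions, both lower bounds of Theorem 3.2 hold with $x^4/(8n)$ in place of $x^6/(768n^2)$.*

### 3.4 The case where $\log p$ is proportional to $n$

Finally, let $\tau>0$ be fixed and suppose it is known that every $\sigma_j\le1$. Here we call a ranking correct if it lists $j$ before $k$ whenever $\delta_j-\delta_k\ge2\tau$. Write $A(F,G)=\int(dF\,dG)^{1/2}$ for Hellinger affinity, and define
$$\Lambda(\tau)=-\log\sup\{A(F,G)\,A(F,G^{2\tau}):\ \operatorname{var}F\le1,\ \operatorname{var}G\le1\}.$$

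**Theorem 3.4.** *In this setting a consistent, randomised ranking method exists if $\limsup n^{-1}\log p<\Lambda(\tau)$. If $\liminf n^{-1}\log p>\Lambda(\tau)$, the worst-case failure probability of every method tends to 1. Moreover $0<\Lambda(\tau)\le\tau^2/4$, and $\Lambda(\tau)=\log\tau+O(\tau^{-2})$ as $\tau\to\infty$.*

For normal errors the critical constant is $\tau^2/4$, so the loss is substantial for large effects. The method used for Theorem 3.4 differs from that of section 2.2, and depends on $\tau$ and on the variance bound.

## 4 Technical arguments

The proof of Theorem 3.1 has two main parts. Lemma 2 bounds the relative entropy needed to produce a given error in $d_1$. Lemma 3 shows that $d_1$ is smooth enough for this bound to be converted to a probability with relative error $o(1)$.

### 4.1 Preliminary bounds

The estimator is equivariant under shifts of either sample and under common changes of scale. We therefore take $\delta=0$ and let $F$ be the distribution of the observations.

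The letters $c$ and $C$ denote positive absolute constants, and $B$ denotes a quantity of the form $b^C$. Their values may change from one appearance to the next, but never depend on $F$ or $a_0$. We choose $a_0$ last, so that $B\tau\to0$ for each of the finitely many $B$ that occur. All remainder terms are uniform in $F$ and $x$.

Let $\|\cdot\|$ be the supremum norm on distribution functions, and put $Z=\max(\|P-F\|,\|Q-F\|)$. For continuous $f$ with total variation $\mathrm{TV}(f)$,
$$\Big|\int f\,d(P-P')\Big|\le\mathrm{TV}(f)\,\|P-P'\|. \tag{4.1}$$
At the empirical distributions, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives
$$\Pr(nZ^2\ge w)\le4e^{-2w}. \tag{4.2}$$

Put
$$\rho(u)=1-\psi'(u)=(1+e^{b-u})^{-1}+(1+e^{b+u})^{-1}.$$
Then $|\rho'|\le\rho$, and for each fixed $k\ge1$ we have $\rho^{(k)}=O(\rho)$ and $\psi^{(k)}=O\{\min(1,e^{b-|u|})\}$.

**Lemma 1.** *If $s>0$ then $v\ge1/(3b)$, $|z|\le6b^2$ and $d\Psi/dz=1+o(1)$. If also $Z\le1/B$, then $v\le3$,*
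$$|d_0|+|d_1|\le BsZ,\qquad|d_1-d_0|\le Bs|\theta|Z, \tag{4.3}$$
*and the left-hand sides of* (2.3) *and* (2.4) *have derivative at most $-1/(Bs)$ for $|d|\le s$. If $s=0$ and $Z\le1/B$, then $d_1=0$.*

*Proof.* By Step 1,
$$P[q_-,q_+]\ge1-4b^{-2},\qquad P(-\infty,q_-]\ge b^{-2},\qquad P[q_+,\infty)\ge b^{-2}. \tag{4.4}$$
If $s=0$, then $P$ and $Q$ both put mass exceeding $1/2$ at $q_-$, so their medians agree.

Suppose $s>0$. Since $M_0\ge P/2$, (4.4) gives $v\ge\psi(1/2)/b\ge1/(3b)$. Hence $|z|\le6b^2$ and $|dg/dz|\le C\gamma b^8=o(1)$.

By (4.4), $Q$ puts mass $1-o(1)$ on $\{|u|\le1/2\}$. Also $\psi'=1-o(1)$ on $[-3/2,3/2]$, and $v\le b$. This gives the derivative bounds. At $d=0$ the two sides of (2.3) differ by at most $4bZ$, by (4.1), so $|d_0|\le BsZ$.

At $d=d_0$ the two sides of (2.4) differ only through $g$, and hence by at most $B|\theta|(Z+|d_0|/s)$. This proves (4.3). Finally, $v^2\le\int y^2\,dP+BZ\le\frac14+4+BZ$. ∎

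### 4.2 An entropy inequality

Write $\mathrm{KL}$ for Kullback–Leibler divergence, and put $K=K(P,Q)=\mathrm{KL}(P\,|\,F)+\mathrm{KL}(Q\,|\,F)$.

**Lemma 2.** *If $K\le B\tau^2$ and $|d_1(P,Q)|\ge\tau\sigma$, then*
$$K\ge\frac{\tau^2}4-\{1+o(1)\}\frac{\tau^6}{6144}-O(n^{-2}).$$

*Proof.* Pinsker's inequality gives $Z\le K^{1/2}\le B\tau$. Thus Lemma 1 applies, and $s>0$.

Rescale the data so that $sv=1$. Then $1/3\le s\le3b$. Regard $\rho=\rho(u)$ as a function of $t$, and let primes and $\partial$ denote derivatives in $t$. We have $z'=1-\rho$, and each derivative of $\rho$ is $O(\rho)$. Put
$$h=d_1/2,\qquad G=F^{-h},\qquad M_1=(P+Q^{-d_1})/2.$$
By (4.3), $|h|+|d_0|\le B\tau$.

*Part 1: use of the variance.* Define
$$\omega=\int z\,dG,\quad V=(z-\omega)^2+4\rho,\quad1+\zeta=\int V\,dG,\quad\bar\rho=\int\rho\,dM_0.$$
For any of the functions $z$, $z^2$ and $\rho$, the integrals under $G$, $M_0$ and $P$ differ by $O(B\tau)$, by (4.1). Together with (4.4), this shows that $\omega$, $\zeta$ and $\bar\rho$ are $o(1)$.

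Let $\xi_1,\xi_2$ be independent with distribution $G$. Since $0<z'=1-\rho<1$,
$$\sigma^2-\operatorname{var}_Gz\ge\tfrac12E\Big\{|\xi_1-\xi_2|\,\Big|\int_{\xi_1}^{\xi_2}\rho\,dt\Big|\Big\}.$$
Restrict to the event that $\xi_1$ has $|u|\le1$, which has probability at least $1/2$, and that $\xi_2$ has $|u|\ge b/2$. There $|\xi_1-\xi_2|\ge cb$, and the absolute value of the integral is at least $c$ times the value of $\rho$ at $\xi_2$. The right-hand side is therefore at least $cb\int_{|u|\ge b/2}\rho\,dG$. Since $\rho\le2n^{-2}$ for $|u|<b/2$, we obtain, for large $n$,
$$1+\zeta\le\sigma^2+8n^{-2}. \tag{4.5}$$

In particular $\sigma^2\ge1-o(1)$. If $K\ge4h^2$ then $K\ge\tau^2\sigma^2$ and the lemma follows. We may therefore assume that $Z\le2|h|$, so that
$$|d_1-d_0|\le B|\theta||h|. \tag{4.6}$$

*Part 2: a variational bound.* For a function $W$, define
$$\mathcal SW(t)=\tfrac12\{(We^{-h\Psi})(t+h)+(We^{h\Psi})(t-h)\}.$$
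Suppose $W$ is bounded away from zero and infinity. We use the inequality
$$\mathrm{KL}(P\,|\,F)\ge\int f\,dP-\log\int e^f\,dF$$
with $f=\log W-h\Psi$, and the same inequality for the pair $(Q^{-d_1},F^{-d_1})$ with $f=\log W+h\Psi$. On adding them, the linear terms in $\Psi$ cancel by (2.4). Concavity of the logarithm then gives
$$K\ge2\int\log W\,dM_1-2\log\int\mathcal SW\,dG. \tag{4.7}$$

We choose $W$ to make the last term negligible. The operator $\mathcal S$ is even in $h$, with Taylor expansion $I+h^2S_1+h^4S_2+\cdots$, where
$$S_kW=\sum_{i=0}^{2k}\frac{\partial^{2k-i}\{(-\Psi)^iW\}}{i!\,(2k-i)!}.$$
Put $U=(\frac12-\zeta)(V-1-\zeta)$, so that $\int U\,dG=0$. Take $W=1+h^2W_1+h^4W_2+h^6W_3$, where
$$W_1=U-S_11,\qquad W_2=-S_1W_1-S_21,\qquad W_3=-S_1W_2-S_2W_1-S_31.$$
The functions $\Psi$ and $W_k$, and their first eight derivatives, are bounded by $B$. Hence $W=1+o(1)$ and $\mathcal SW=1+h^2U+O(Bh^8)$, uniformly on the line.

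Expand $\log W=h^2L_1+h^4L_2+h^6L_3+O(Bh^8)$, where
$$L_1=W_1,\qquad L_2=W_2-\tfrac12W_1^2,\qquad L_3=W_3-W_1W_2+\tfrac13W_1^3.$$
Then (4.7) becomes
$$K\ge2\int(h^2L_1+h^4L_2+h^6L_3)\,dM_1-Bh^8. \tag{4.8}$$

*Part 3: the coefficients.* Write
$$\Gamma=\sum_k\theta_k\kappa_k,\qquad\kappa=\max_k|\kappa_k|,\qquad\Omega=\zeta^2+\omega^2+\bar\rho+|\theta|^2.$$
We have $S_11=\Psi^2/2-\Psi'$ and $zH_{k-1}-dH_{k-1}/dz=H_k$. Direct substitution gives
$$\begin{aligned}2L_1={}&1-\zeta+2\zeta^2+(1-2\zeta)(\omega^2-2\omega z+4\rho)-2\zeta(z^2-1)\\&-2\rho\,(1-dg/dz)+2\sum_k\theta_kH_k(z)-g^2.\end{aligned}$$
Under $M_0$ the variable $z$ has zero mean and unit variance. Therefore
$$2\int L_1\,dM_0\ge\frac1{1+\zeta}+\tfrac12(\zeta^2+\omega^2+\bar\rho)+2\Gamma-\int g^2\,dM_0. \tag{4.9}$$
The same formula shows that $|L_1'|\le B(|\zeta|+|\omega|+|\theta|+\rho)$. Also $\rho$ changes by a bounded factor under bounded shifts. By (4.6), replacing $M_0$ by $M_1$ thus changes the integral of $L_1$ by $O(B|h|\Omega)$. It changes the integrals of $L_2$ and $L_3$ by $O(B|h||\theta|)$.

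Each $L_k$ is a polynomial in $z$, in $\rho$ and its derivatives, and in the parameters $\theta,\zeta,\omega$. Hence $L_k=\ell_k(z;\theta,\zeta,\omega)+O(B\rho)$, where the universal polynomial $\ell_k$ is obtained by carrying out the construction with $\rho=0$ and $\partial=d/dz$. Equivalently, the $\ell_k$ are the coefficients of $\log W$, where $W$ is now the formal power series solving $\mathcal SW=1+h^2U$. We need two facts about them.

First, let all the parameters be zero. With $\mathcal R=z-\partial$ we have $\mathcal R^k1=H_k$ and $e^{h\partial}e^{-hz}=e^{-h^2/2}e^{-h\mathcal R}$. Thus $\mathcal S=e^{-h^2/2}\cosh(h\mathcal R)$, and
$$\widetilde W:=e^{-h^2/2}W=\frac{1+h^2\mathcal R^2/2}{\cosh(h\mathcal R)}\,1=1-\frac{h^4H_4}{24}+\frac{7h^6H_6}{360}+\cdots.$$
So $\ell_2=-H_4/24$ and $\ell_3=7H_6/360$ at the origin of the parameter space.

Secondly, each first derivative of $\ell_2$ with respect to a parameter, taken at the origin, has zero mean under $\phi$. To see this, let $N$ be standard normal. The identity $Ef(N+h)=E\{f(N)e^{hN-h^2/2}\}$ gives, coefficient by coefficient,
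$$E\{\widetilde W(N)\cosh(hg(N))\}=E\{\mathcal SW(N)\}=1+h^2(\tfrac12-\zeta)(\omega^2-\zeta).$$
Since $\cosh(hg)-1$ is of second order in $\theta$, a first parameter derivative of $E\widetilde W(N)$ has no $h^4$ term. At the origin $\widetilde W=1+O(h^4)$, and its parameter derivatives are $O(h^2)$. The parameter derivatives of $\widetilde W$ and $\log\widetilde W$ therefore agree through order $h^4$, which proves the assertion.

From the recursion, the derivative of $\ell_2$ with respect to $\theta_k$ has degree at most $k+2$ in $z$. Those with respect to $\zeta$ and $\omega$ have degree at most 4. For $\theta_4$, $\zeta$ and $\omega$ the derivatives are thus linear combinations of $H_1,\ldots,H_6$, and their $M_0$-integrals are $O(\kappa)$. For the other $\theta_k$ they are $O(b^{16})$. Consequently
$$2\int L_2\,dM_0=-\frac{\kappa_4}{12}+O(\Xi+B\Omega),\qquad\int L_3\,dM_0=O(\kappa+B\Omega^{1/2}),$$
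where
$$\Xi=(|\theta_4|+|\zeta|+|\omega|)\,\kappa+b^{16}\sum_{k\ne4}|\theta_k|.$$
Substitute these results and (4.9) into (4.8), and use $|h|^5\Omega^{1/2}\le|h|^3\Omega+|h|^7$. We obtain
$$\begin{aligned}K-\frac{h^2}{1+\zeta}\ge{}&h^2\Big\{\tfrac12(\zeta^2+\omega^2+\bar\rho)+2\Gamma-\int g^2\,dM_0\Big\}-\frac{h^4\kappa_4}{12}\\&-C(h^4\Xi+h^6\kappa)-B(|h|^3\Omega+|h|^7).\end{aligned} \tag{4.10}$$

*Part 4: minimisation.* The definition of $\theta$ implies that
$$6\theta_4^2\le\theta_4\kappa_4,\qquad\theta_k^2\le\gamma\theta_k\kappa_k\ \ (k\ne4),\qquad\Gamma\ge c\gamma\min(1,\kappa^2). \tag{4.11}$$

Suppose first that $\kappa\ge1/b$. Then $\Gamma\ge c\gamma b^{-2}$, while $\int g^2\,dM_0\le C\gamma^2b^{20}=o(\Gamma)$. All other negative terms in (4.10) are $O(B|h|^3)=o(h^2\Gamma)$. The right-hand side is therefore nonnegative.

Now suppose that $\kappa<1/b$. Then $\int H_3^2\,dM_0=6+o(1)$. Using $(f_1+f_2)^2\le(1+b^{-1})f_1^2+(1+b)f_2^2$ and (4.11),
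$$\int g^2\,dM_0\le\{6+o(1)\}\theta_4^2+Cb^{21}\sum_{k\ne4}\theta_k^2\le\{1+o(1)\}\Gamma.$$
Also $|\theta|^2\le\Gamma$, and $\Xi=o\{(\Gamma+\zeta^2+\omega^2)^{1/2}\}$ because $b^{16}\gamma^{1/2}\to0$. The second line of (4.10) is thus $o\{h^2(\zeta^2+\omega^2+\bar\rho+\Gamma)+h^6\}$, and
$$K-\frac{h^2}{1+\zeta}\ge\{1-o(1)\}h^2\theta_4\kappa_4-\frac{h^4\kappa_4}{12}-o(h^6).$$
If $|\kappa_4|>\gamma/b$, then $|\theta_4|\ge c\gamma/b$ and the first term dominates the second. Otherwise $\theta_4\kappa_4=\{1+o(1)\}\kappa_4^2/6$, and we minimise the quadratic in $\kappa_4$. In all cases,
$$K\ge q-\{\tfrac1{96}+o(1)\}q^3,\qquad\text{where }q=h^2/(1+\zeta)=o(1).$$
By (4.5), $q\ge\frac14\tau^2(1-9n^{-2})$. The lower bound increases with $q$ near zero, and $96\cdot4^3=6144$. ∎

### 4.3 Smoothness of the estimator

**Lemma 3.** *Let $\sigma=1$.*

*(a) If $Z\le1/(2b^2)$, then $|s(P)-s(F)|\le BZ$.*

*(b) Fix $k$ and suppose $s(F)\ge b^{-k}$. There is $r=1/B$ such that, for all $(P,Q)$ and $(P',Q')$ in $\mathcal N=\{Z\le r\}$,*
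$$d_1(P',Q')=d_1(P,Q)+\int\alpha\,d(P'-P)+\int\beta\,d(Q'-Q)+O(B\Delta^2), \tag{4.12}$$
*where $\Delta=\max(\|P'-P\|,\|Q'-Q\|)$. The functions $\alpha$ and $\beta$ depend only on $(P,Q)$, are bounded by $B$, and satisfy $\operatorname{var}_Q\beta\ge1/B$. Here $B$ may depend on $k$.*

*Proof.* Consider the line segment from $(P,Q)$ to $(P',Q')$. Call a functional regular if its second derivative along every such segment is $O(B\Delta^2)$, and its first derivative has the linear form in (4.12), with integrands whose supremum and total variation are at most $B$.

The quantity $q_-$ is the mean of the distribution function $\chi\{b^2P(t)\}$. Its first derivative is
$$-b^2\int\chi'\{b^2P(t)\}\,(P'-P)(t)\,dt,$$
and its second has the same form with $b^4\chi''$ and $(P'-P)^2$. By Chebyshev's inequality the integrands vanish outside an interval of length $Cb$. Integration by parts shows that $q_-$ is regular, and the same argument applies to $q_+$. This proves (a). In case (b) it follows that $1/B\le s\le B$ on $\mathcal N$, if $r$ is small enough.

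Now take $d_0,\nu,v,\kappa_3,\ldots,\kappa_6,d_1$ in turn. Each solves an equation $\int f_1\,dP+\int f_2\,dQ=0$, in which $f_1$ and $f_2$ depend smoothly on that unknown and on the preceding quantities. These functions, and their first two derivatives in the parameters, have supremum and total variation at most $B$. This follows from the bounds on $s$ and $v$ and the exponential decay of the derivatives of $\psi$. The derivative of each equation in its own unknown has absolute value at least $1/B$, by Lemma 1. Differentiating twice and using (4.1) shows, by induction, that each quantity is regular. This gives (4.12).

When (2.4) is differentiated, the contribution of each preceding quantity is multiplied by the integral of a parameter derivative of $\Psi$ against $Q^{-d_1}-P$. That integral is $O(Br)$. Hence, uniformly in $t$,
$$\beta(t)=\Psi(t-d_1)\Big/\!\int\Psi'\,dQ^{-d_1}+O(Br).$$
The denominator lies between $1/B$ and $B$. The variance of the numerator under $Q$ is $\operatorname{var}_{M_0}\Psi+O(Br)=1+o(1)+O(Br)$. Taking $r$ to be a sufficiently large negative power of $b$ completes the proof. ∎

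### 4.4 Proof of Theorem 3.1

Take $\sigma=1$. We treat the upper tail; the lower tail is handled by replacing $d_1$ with $-d_1$ below.

By Lemmas 1 and 3(a), there is an absolute constant $k$ such that $s(F)<b^{-k}$ and $Z\le1/B$ together imply $|d_1|\le Z/b$. For such $F$, (4.2) gives
$$\Pr(\hat\delta\ge\tau)\le\Pr(Z\ge b\tau)\le4e^{-4b^2x^2}=o\{\bar\Phi(x)\}.$$
We may therefore assume that Lemma 3(b) applies. By (4.2), the empirical pair lies outside $\mathcal N$ with probability $o\{\bar\Phi(x)\}$.

*The least costly deviation.* Let $K_*$ be the infimum of $K$ over $\mathcal N\cap\{d_1\ge\tau\}$. Let $\beta_0$ be the centred version of $\beta$ at $(F,F)$. Taking $P=F$ and $dQ=\{1+2\tau\beta_0/\operatorname{var}_F\beta_0\}\,dF$ in (4.12) shows that $K_*\le B\tau^2$.

The infimum is attained. Along a minimising sequence the densities with respect to $F$ are uniformly integrable, so a subsequence converges weakly in $L^1(F)$. The measures then converge on every Borel set, and hence their distribution functions converge uniformly. Under this convergence $d_1$ is continuous and $K$ is lower semicontinuous.

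Let $(P,Q)$ be a minimiser. Pinsker's inequality gives $Z\le r/2$. We must have $d_1(P,Q)=\tau$, since otherwise a small move towards $(F,F)$ would lower $K$. By Lemma 2,
$$nK_*\ge\frac{x^2}2-\{1+o(1)\}\frac{x^6}{768n^2}-o(1). \tag{4.13}$$

Let $L(P',Q')$ denote the linear term in (4.12) at $(P,Q)$. If $L(P',Q')>0$, then points on the segment near $(P,Q)$ are feasible, and convexity gives $K(P',Q')\ge K_*$. Because $\operatorname{var}_Q\beta>0$, some pair with finite $K$ has $L>0$. Mixing with that pair extends the conclusion to $L(P',Q')\ge0$. Thus $(P,Q)$ minimises $K$ on a half-space, which does not contain $(F,F)$ since $K_*>0$.

It follows that the mean of $\alpha(t_1)+\beta(t_2)$ under $P\times Q$ lies strictly between its mean and its essential supremum under $F\times F$. Some exponential tilt of $F\times F$ has the same mean, and is the unique minimiser of relative entropy subject to that mean (Csiszár, 1975). Hence, for some $\lambda>0$,
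$$dP\propto e^{\lambda\alpha}\,dF,\qquad dQ\propto e^{\lambda\beta}\,dF.$$

Let $\Sigma^2(w)$ be the variance of $\alpha(t_1)+\beta(t_2)$ under the tilt with parameter $w$, and put $\Sigma=\Sigma(\lambda)\in[1/B,B]$. We have $K_*=\int_0^\lambda w\Sigma^2(w)\,dw$, and the derivative of $\log\Sigma^2(w)$ is bounded by $B$. So $K_*\ge\min(\lambda,1/B)^2/B$, which forces $\lambda\le B\tau$. In turn,
$$x_*:=n^{1/2}\lambda\Sigma=\{1+o(1)\}(2nK_*)^{1/2},\qquad\{1-o(1)\}x\le x_*\le Bx.$$

*Change of measure.* We argue as in Bahadur and Ranga Rao (1960). Let $E_*$ denote expectation when the samples come from $P$ and $Q$. Let $S$ be $n$ times the value of $L$ at the empirical pair, and let $\Delta$ be the distance of that pair from $(P,Q)$. Under $E_*$, $S$ is a centred sum with variance $n\Sigma^2$. The likelihood ratio of the original law to the new one is $e^{-nK_*-\lambda S}$.

On $\mathcal N\cap\{\hat\delta\ge\tau\}$, (4.12) gives $S\ge-Bn\Delta^2$. Split according to whether $n\Delta^2\le b$. Since $B\lambda\to0$ and (4.2) holds for $\Delta$ under the new law,
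$$\Pr(\mathcal N,\ \hat\delta\ge\tau)\le e^{-nK_*}\{E_*(e^{-\lambda S};\,S\ge-B)+Ce^{-b}\}.$$

Put
$$R(w)=e^{w^2/2}\bar\Phi(w)=\int_0^\infty e^{-wt}\phi(t)\,dt.$$
This function is decreasing, $wR(w)$ is increasing, and $R(w)\asymp(1+w)^{-1}$. By the Berry–Esseen theorem, the distribution function of $S/(n^{1/2}\Sigma)$ is within $Bn^{-1/2}$ of the standard normal one. The integrand $e^{-\lambda S}1\{S\ge-B\}$ has total variation $O(1)$. Therefore
$$E_*(e^{-\lambda S};\,S\ge-B)=R(x_*)+O(Bn^{-1/2})\le\{1+o(1)\}R(x).$$
Combining this with (4.13) proves (3.1). If $|\hat\delta_j-\delta_j|<\tau\sigma_j$ for all $j$ then (2.2) holds, which gives the last assertion. ∎

### 4.5 Proof of Theorem 3.2

*Reduction to an overlap.* Let $\mathbb P_+$ and $\mathbb P_-$ be two laws for the data on one feature, with unit variances and shifts $\tau$ and $-\tau$. Put $\pi=\int\min(d\mathbb P_+,d\mathbb P_-)$. Every estimator satisfies
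$$\mathbb P_+(\tilde\delta\le0)+\mathbb P_-(\tilde\delta\ge0)\ge\pi,$$
which is the bound in (a).

For (b), give the features independent, uniformly random signs. Write $\mathbb P_\pm=\pi\mathbb P_0+(1-\pi)\mathbb P_\pm'$, and let $J$ count the features drawn from the common component $\mathbb P_0$. Given the data and the identities of these features, their signs are independent and uniform. Any ordering lists their positive signs before their negative signs with probability $(J+1)2^{-J}$. This is the bound in (b). It remains to calculate $\pi$ for a suitable pair.

*Calculation of the overlap.* Put $h=\tau/2$. Let $G_+$ and $G_-$ be equivalent distributions that are mirror images about zero, with means $\pm h$. Take $\mathbb P_\pm=G_\mp^{\otimes n}\times G_\pm^{\otimes n}$. Write $A=A(G_+,G_-)$ and $\ell=\frac12\log(dG_+/dG_-)$. By symmetry,
$$\pi=A^{2n}\,E\exp\Big\{-\Big|\sum_{i=1}^{2n}\ell(\xi_i)\Big|\Big\},$$
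where the $\xi_i$ are independent with distribution $(dG_+dG_-)^{1/2}/A$, and $E\ell=0$. Suppose that
$$E\ell^2=\{1+o(1)\}h^2,\qquad E|\ell|^3=O(h^3). \tag{4.14}$$
Since $2nh^2=x^2$, the Berry–Esseen theorem shows that the expectation equals $\{2+o(1)\}R(x)+O(n^{-1/2})$. As $x=o(n^{1/2})$,
$$\pi=\{2+o(1)\}\,\bar\Phi(x)\exp(x^2/2+2n\log A). \tag{4.15}$$

*The density.* For $a=h^2/192$ consider
$$f(t)=\phi(t)\{1+aH_4(t)\}^2/(1+24a^2).$$
Its variance is $(1+216a^2)/(1+24a^2)=1+192a^2+O(a^4)$. We have
$$EH_4(N\pm h)=h^4,\qquad E\{H_4(N-h)H_4(N+h)\}=24-96h^2+O(h^4).$$
Since $1+aH_4>0$ for small $a$, it follows that
$$\log\int\{f(t-h)f(t+h)\}^{1/2}dt=-\tfrac12h^2+2ah^4-96a^2h^2+O(h^8).$$

Let $f_n$ be $f$ rescaled to unit variance, and let $G_\pm$ have densities $f_n(\cdot\mp h)$. Rescaling multiplies $h^2$ in the last display by the variance of $f$. Hence
$$\log A=-\tfrac12h^2+2ah^4-192a^2h^2+O(h^8)=-\frac{h^2}2+\frac{h^6}{192}+O(h^8).$$

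The derivative of $\log(1+aH_4)$ is uniformly $O(a^{1/4})$. Thus $\ell(t)=ht+o\{h(1+|t|)\}$. The moments and absolute moments of $\xi_i$ converge to those of $N$, so (4.14) holds. Since $2nh^6/192=x^6/(768n^2)$, (4.15) gives (3.2). ∎

### 4.6 Proofs of Corollary 3.1 and Theorem 3.3

For part (i) of the corollary, suppose $p\bar\Phi(x)\to0$ and put $x'=\min\{x,(2\log p)^{1/2}\}$. Then $p\bar\Phi(x')\to0$ and $x'^6=O(n^2)$. Theorem 3.1 gives consistency at level $x'$, and hence at level $x$. So the first statement implies the third, which clearly implies the second. For normal errors the overlap in section 4.5 is exactly $2\bar\Phi(x)$, so the second statement implies the first.

For part (ii), choose $x$ so that $p\bar\Phi(x)=\exp\{-(\log p)^3/(200n^2)\}$. This tends to zero, and $x^2\sim2\log p$. The exponent in (3.2) is then asymptotic to $(\log p)^3/(96n^2)$, so $p\pi_n\to\infty$.

For Theorem 3.3(a), take independent errors distributed as $(N+\Upsilon)/\sqrt2$. Here $\Upsilon$ is independent of $N$, takes each of the values $\pm2n\tau$ with probability $1/(8n^2\tau^2)$, and is otherwise zero. Give half the features shift $\tau$ and the rest shift $-\tau$.

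With probability at least $c/x^2$, a given feature has exactly one nonzero $\Upsilon$, and both this term and the normal part of $D_j$ oppose $\delta_j$. Then $D_j$, and hence the $t$ statistic, has the wrong sign. If $p/x^2\to\infty$, this happens in both halves with probability tending to 1, and (2.2) fails.

For Theorem 3.3(b), let $G_\pm$ be the distributions on $\{-(1+h^2)^{1/2},(1+h^2)^{1/2}\}$ with means $\pm h$. Both have unit variance, (4.14) holds, and $A=(1+h^2)^{-1/2}$. In (4.15) we then have $x^2/2+2n\log A\sim nh^4/2=x^4/(8n)$. ∎

### 4.7 Proof of Theorem 3.4

*Properties of $\Lambda$.* Rescaling shows that $\Lambda$ is nondecreasing. Mixing each of $F$ and $G$ with mass $w$ at its own mean multiplies its variance by $1-w$, and each affinity by at least $1-w$. Hence
$$\Lambda\{\tau(1-w)^{-1/2}\}\le\Lambda(\tau)-2\log(1-w),$$
so $\Lambda$ is continuous. Normal distributions give $\Lambda\le\tau^2/4$.

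If two distributions have variances at most 1 and means differing by $\Delta$, their affinity satisfies $A^2\le(1+\Delta^2/4)^{-1}$ (Nishiyama, 2020). The two absolute mean differences in the definition of $\Lambda$ sum to at least $2\tau$. This gives $e^{2\Lambda}\ge\max(\tau^2,1+\tau^2/2)$.

Conversely, for $\tau>1$, choose $w<1/2$ with $4\tau^2w(1-w)=1$. Let $F$ and $G$ put masses $(w,1-w)$ and $(1-w,w)$ on $(0,2\tau)$. The product of affinities is $(1-w)/\tau$. Thus $\Lambda(\tau)=\log\tau+O(\tau^{-2})$.

*Lower bound.* Take $F$ and $G$ nearly attaining the supremum. Let a tilde denote reflection about the midpoint of their means, and replace them by $(F+\tilde G)/2$ and $(G+\tilde F)/2$. The variances remain at most 1. By concavity of $A$, neither affinity decreases.

Now each of the pairs $(F,G)$ and $(F,G^{2\tau})$ is interchanged by a reflection. The overlap of $F^{\otimes n}\times F^{\otimes n}$ and $G^{\otimes n}\times(G^{2\tau})^{\otimes n}$ is therefore
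$$\{A(F,G)A(F,G^{2\tau})\}^n\,Ee^{-|S|},$$
where $S$ is a sum of $n$ independent copies of a symmetric variable with a finite exponential moment. Jensen's inequality gives $Ee^{-|S|}\ge e^{-o(n)}$. The two shifts differ by $2\tau$, so the reduction in section 4.5 proves the lower bound.

*Upper bound.* We build an estimator from tests, following Le Cam (1973) and Birgé (2006). The tests are of the type studied by Goldenshluger, Juditsky and Nemirovski (2015).

Fix a small $\eta>0$, and put $\tau_1=\tau-\eta$ and $\tau_2=\tau_1(1+3\eta^2)^{-1/2}$. Add independent Laplace noise of scale $\eta$ to every observation. For each grid point $(\mu,d)\in(\eta^2\mathbb Z)^2$, consider the hypothesis that the samples come from $F$ and $F^d$, for some $F$ with $\int(t-\mu)^2dF\le1+3\eta^2$. Round the true mean and shift to the grid. The true law of the perturbed data is at most $e^{n\eta}$ times a law in the resulting hypothesis.

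For two grid points with $|d-d'|\ge2\tau_1$, and bounded continuous $f_1,f_2$, consider
$$\log\Big(\int e^{f_1}dF\int e^{f_2}dF^d\Big)+\log\Big(\int e^{-f_1}dG\int e^{-f_2}dG^{d'}\Big).$$
This is convex and continuous in $(f_1,f_2)$. It is concave and weakly continuous in $(F,G)$, which ranges over a compact convex set. Its infimum over $(f_1,f_2)$ is
$$2\log\{A(F,G)A(F^d,G^{d'})\}\le-2\Lambda(\tau_2).$$
By the minimax theorem of Sion (1958), a single pair $(f_1,f_2)$ makes it at most $-2\Lambda(\tau_2)+2\eta$ for all $(F,G)$. Add a constant to $f_1$ to equalise the suprema of the two terms. By Markov's inequality, the sign of $\sum_i\{f_1(X_i)+f_2(Y_i)\}$ then gives a test with both error probabilities at most $\exp[-n\{\Lambda(\tau_2)-\eta\}]$.

By Chebyshev's inequality and a binomial bound, there is a constant $C_\tau$ such that both sample medians lie within $C_\tau$ of the population means, except with probability at most $e^{-n\Lambda(\tau)}$. Call a grid point a candidate if $\mu$ and $\mu+d$ are within $C_\tau+1$ of the respective medians. Retain each candidate that wins its tests against all candidates with $|d-d'|\ge2\tau_1$. The retained values of $d$ have range less than $2\tau_1$. Estimate $\delta$ by the midpoint of that range, or by zero if no candidate is retained.

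When the medians are accurate, the rounded true point is a candidate, and all candidates lie in a deterministic set whose size is bounded in terms of $\tau$ and $\eta$. The rounded true point is therefore retained except with probability $O(\exp[-n\{\Lambda(\tau_2)-2\eta\}])$. If it is retained, the estimation error is less than $\tau_1+\eta^2<\tau$. A union bound over features, with $\eta$ sufficiently small, completes the proof. ∎
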